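# Trade-off Between Value Queries and Independence Queries for *k*-Submodular Maximization Under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms that maximize a $k$-submodular function under a matroid constraint pay for value queries and for independence queries. We prove a lower bound that ties the two together. Let the matroid have $n$ elements and rank between $n^{\gamma}$ and $n^{1-\gamma}$, for a fixed $\gamma>0$. Every randomized algorithm with at most $Q$ value queries and $I$ independence queries has approximation ratio at most $Q/n+I/(n\log_2\log_2 n)+o(1)$, even for additive functions on partition matroids. We also give algorithms, for monotone objectives and for non-monotone objectives with $k\ge2$. For fixed $k$, our bounds determine the best ratio for every pair of budgets, up to a constant factor and an additive $o(1)$. In particular, for a sufficiently small constant $\varepsilon$ and a budget of $\varepsilon n/2$ value queries, $\Theta(\varepsilon n\log\log n)$ independence queries are necessary and sufficient for ratio $\varepsilon$.

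**Key words:** $k$-submodular; matroid constraint; query complexity; independence oracle; lower bound

## 1 Introduction

For monotone $k$-submodular maximization under a matroid constraint, Sakaue [1] proved that the greedy algorithm has ratio $1/2$. Liu, Sun, and Li [2] studied the ratio $1/3$ for non-monotone functions, charging $a$ for an independence query and $b$ for a value query. With $n$ elements and rank $r$, their greedy algorithm costs $O(nr(a+kb))$, their sampling algorithm costs $\tilde O(n(a+kb))$, and their streaming algorithm costs $O(na+krb)$. Niu et al. [3] obtained ratio $1/3-\varepsilon$ with nearly linear cost. The non-monotone ratio has since been raised to $\sqrt2-1$ [4] and to $0.48$ [5]. For $k=1$, Buchbinder et al. [6] gave algorithms that trade one kind of query for the other, and Terao [7] reached ratio $1-1/\mathrm e-\varepsilon$ for monotone functions with $\tilde O_\varepsilon(n)$ queries of each kind. For arbitrary constant ratios, Li et al. [8] and Kuhnle [9] proved that $\Omega(n/r)$ value queries are needed, and Peng and Rubinstein [10] improved this to $\tilde\Omega(n)$. These lower bounds use a known uniform matroid, so they do not involve independence queries.

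The cost $O(na+krb)$ in Ref. [2] allows one independence query per element and far fewer value queries. We ask what can be achieved with such an unbalanced budget, and whether more independence queries can compensate for missing value queries. For $n^\gamma\le r\le n^{1-\gamma}$, our contributions are as follows.

- Every algorithm has ratio at most $Q/n+I/(n\log_2\log_2n)+o(1)$. For additive functions with $k=1$, querying $Q$ random singletons is therefore optimal, including the leading constant, whenever $Q\le n$ and $Q\le I=o(n\log\log n)$.
- For constant $\varepsilon$, ratio $\Omega(\varepsilon)$ is attainable with $O(\varepsilon^2nk)$ value queries and $O(\varepsilon n\log\log n)$ independence queries, if $k\ge2$ or the function is monotone. Thus the order $\log\log n$ in the lower bound is correct.
- Up to an additive $o(1)$, the best ratio is
$$\min\left\{1,\ \frac In,\ \sqrt{\frac Q{nk}},\ \frac Qn+\frac I{n\log\log n}\right\}$$
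within a factor $O(\log^32k)$ for monotone functions, and within a factor $O(k)$ for non-monotone functions with $k\ge2$.

We know of no earlier result in which a limit on value queries forces superlinearly many independence queries for a small constant ratio.

Section 2 fixes the model. Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 concludes.

## 2 Preliminary

Let $|V|=n$. A solution $\boldsymbol S\in(k+1)^V$ gives a label in $[k]$ to each element of a set $\operatorname{supp}(\boldsymbol S)\subseteq V$. We write $\boldsymbol S\preceq\boldsymbol T$ if $\boldsymbol T$ extends $\boldsymbol S$, and use $+$ to combine solutions with disjoint supports. All objectives are nonnegative and satisfy $f(\varnothing)=0$. For $e\notin\operatorname{supp}(\boldsymbol S)$, put
$$f_{\boldsymbol S}(e,i)=f(\boldsymbol S+(e,i))-f(\boldsymbol S),\qquad \Delta_{\boldsymbol S}(e)=\max_{i\in[k]}f_{\boldsymbol S}(e,i).$$
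The function is *orthant submodular* if $f_{\boldsymbol S}(e,i)\ge f_{\boldsymbol T}(e,i)$ whenever $\boldsymbol S\preceq\boldsymbol T$ and $e\notin\operatorname{supp}(\boldsymbol T)$. It is *pairwise monotone* if $f_{\boldsymbol S}(e,i)+f_{\boldsymbol S}(e,j)\ge0$ for $i\ne j$, and *monotone* if all gains are nonnegative.

**Theorem 1 (Ward and Živný [11])** A function is $k$-submodular exactly when it is orthant submodular and pairwise monotone.

We assume throughout that $k\ge2$ or that $f$ is monotone. In both cases,
$$|f_{\boldsymbol T}(e,i)|\le\Delta_{\boldsymbol S}(e)\qquad\text{for }\boldsymbol S\preceq\boldsymbol T,\ e\notin\operatorname{supp}(\boldsymbol T).\tag{1}$$

As in Ref. [2], MkSfM denotes the problem of maximizing $f$ over the solutions whose support is independent in a matroid of rank $r$.

**Definition 1** An *$(I,Q)$-algorithm* is a randomized adaptive algorithm that knows $n,k,r$ and makes at most $I$ independence queries and $Q$ value queries. It has *ratio* $\rho$ if on every instance it returns a feasible solution of expected value at least $\rho\cdot\mathrm{OPT}$.

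Infeasible solutions may be queried, answers are exact real numbers, and computation is free. Logarithms have base 2, and $\lambda=\lceil\log n\rceil$. We fix $\gamma\in(0,1/2]$ and let $n$ tend to infinity.

We need the column-removal argument of de Hoog and Mattheij [12] (see also Ref. [13]), in the following form.

**Lemma 1** Let vectors $(v_e)_{e\in V}$ span $\mathbf R^Q$, let $\Sigma_J=\sum_{e\in J}v_ev_e^{\mathsf T}$, and let $H$ be positive semidefinite. For $Q\le m\le n$, there is a set $J$ of size $m$ such that $\Sigma_J$ is invertible and
$$\operatorname{tr}(\Sigma_J^{-1}H)\le\frac{n-Q+1}{m-Q+1}\operatorname{tr}(\Sigma_V^{-1}H).$$

**Proof** Start from $J=V$. While $|J|>m$, put $\alpha_e=v_e^{\mathsf T}\Sigma_J^{-1}H\Sigma_J^{-1}v_e$ and $\beta_e=1-v_e^{\mathsf T}\Sigma_J^{-1}v_e$ for $e\in J$. These numbers are nonnegative, and their sums are $\operatorname{tr}(\Sigma_J^{-1}H)$ and $|J|-Q$, respectively. So some $e$ has $\beta_e>0$ and $\alpha_e/\beta_e\le\operatorname{tr}(\Sigma_J^{-1}H)/(|J|-Q)$.

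By the Sherman–Morrison formula, deleting $e$ preserves invertibility and raises the trace by $\alpha_e/\beta_e$. The resulting factors $(|J|-Q+1)/(|J|-Q)$ telescope. ■

## 3 Main Result for MkSfM

**Theorem 2** Let $n^\gamma\le r\le n^{1-\gamma}$ and $k\ge1$. Every $(I,Q)$-algorithm has ratio at most
$$\frac Qn+\frac I{n\log\log n}+o(1).$$
This holds for partition matroids and functions $f(\boldsymbol S)=\sum_{e\in\operatorname{supp}(\boldsymbol S)}w_e$ with $w\ge0$. The $o(1)$ term depends only on $n$ and $\gamma$.

The idea is to give each element one of about $\log n/\log\log n$ hidden scales. A valuable element stands out at its own scale but is masked by noise from larger scales. We show that being able to notice it essentially reveals its scale, which takes $(1-o(1))\log\log n$ bits. An independence query supplies one bit, and a value query supplies, in an amortized sense, one scale.

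### 3.1 Hard instances

Let $B=\lambda^5$ and $L=\lfloor\log_Br\rfloor$. Then $L\le\lambda$ and $\log L=(1-o(1))\log\log n$. Put $r_j=B^{j-1}$ for $1\le j<L$ and $r_L=r-\sum_{j<L}r_j$. Thus $r_{j+1}\ge Br_j$ for all $j<L$.

Independently for each element $e$, draw:

- a uniform *class* $c_e\in[L]$, which defines the *scale* $\tau_e=1/r_{c_e}$;
- a *mark* $M_e\in\{0,1\}$, which, given $c_e$, equals 1 with probability $Lr_{c_e}/(\lambda n)\le r/n$;
- further independent variables $U_e$, uniform on $[0,1]$, and $Z_e$, standard normal.

A set is independent if it has at most $r_j$ elements of class $j$ for every $j$. The weights are
$$w_e=\tau_eu_e,\qquad u_e=1+U_e+Z_e/\lambda+\lambda^2M_e.$$
Since $r\le n^{1-\gamma}$, we have $\mathbf E\|u\|^2=O(n)$.

Call the instance *valid* if $|Z_e|\le\lambda$ for all $e$ and every class has at least $r$ elements. Gaussian and Chernoff tail bounds show that this has probability $1-n^{-\omega(1)}$. A valid instance has rank $r$ and nonnegative weights, so its objective is monotone and $k$-submodular.

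We may assume $1\le Q\le n$ and $I\le n\log\log n$. Fix the random seed of the algorithm. Extend its behavior to all answer sequences so that it always respects its budgets and its output support $T$ has at most $r$ elements.

A value query returns the inner product of $w$ with a 0/1 vector. A query in the linear span of earlier ones can be omitted. After padding, the algorithm makes exactly $I$ independence queries and exactly $Q$ linearly independent value queries.

The *transcript* is the pair $(z,y)\in\{0,1\}^I\times\mathbf R^Q$ of answer sequences. It determines the $Q\times n$ query matrix $A=A(z,y)$, and $y=Aw$. With $A_e$ denoting column $e$, define
$$\Sigma_J=\sum_{e\in J}\tau_e^2A_eA_e^{\mathsf T},\qquad \Sigma=\Sigma_V,\qquad \ell_e=\tau_e^2A_e^{\mathsf T}\Sigma^{-1}A_e.$$
We call $e$ *exposed* if $\ell_e>\lambda^{-8}$. The next two lemmas do not condition on validity.

### 3.2 Analysis of exposed elements

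Let $\Pr_e^{\,t}$ be the distribution obtained by overwriting $M_e$ with $t\in\{0,1\}$. The first lemma uses a change of measure familiar from adaptive sensing [14].

**Lemma 2** For every $e$,
$$\Pr\nolimits_e^{\,1}(e\in T)\le\Pr(e\in T)+\Pr(e\text{ is exposed})+\frac1{2\lambda}+\frac rn.$$

**Proof** Condition on all classes, on $U$, and on all marks except $M_e$. The matroid is now fixed. Apply the Gram–Schmidt process to the rows of $A\operatorname{diag}(\tau)$, in query order, to obtain orthonormal vectors $q_1,\dots,q_Q$. Then $\ell_e=\sum_iq_i(e)^2$.

Each $q_i$ is determined by earlier answers, and the $i$-th value answer is equivalent to $\langle q_i,u\rangle$. As $q_i$ is orthogonal to its predecessors, this variable is normal with variance $\lambda^{-2}$ given the past. Changing $M_e$ from 0 to 1 shifts its mean by $\lambda^2q_i(e)$.

Stop the run just before any query that would make the partial sum of the $q_i(e)^2$ exceed $\lambda^{-8}$. By the chain rule, the Kullback–Leibler divergence between the two stopped transcripts is at most $\lambda^6\lambda^{-8}/2$ nats. By Pinsker's inequality, their total variation distance is at most $1/(2\lambda)$.

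The stopped transcript determines the event that $e$ is exposed or belongs to $T$. Average over the conditioning, and note that $\Pr_e^{\,0}$ and $\Pr$ are at total variation distance at most $r/n$. ■

The next lemma is the core of the proof.

**Lemma 3** The expected number of exposed elements is at most $Q+I/\log L+o(n)$.

**Proof** Put $\delta=1/\log L$ and $m=\min\{n,Q+\lceil\delta n\rceil\}$.

*Step 1: the classes of $m$ elements determine those of almost all exposed elements.* Apply Lemma 1 to the vectors $\tau_eA_e$ with $H=\Sigma+yy^{\mathsf T}$. Let $J=J(c,z,y)$ be the first set, in a fixed order, that satisfies its conclusion. Put
$$x_e=\tau_e^2A_e^{\mathsf T}\Sigma_J^{-1}A_e\ge\ell_e.$$
The number $y^{\mathsf T}\Sigma^{-1}y$ is the squared length of an orthogonal projection of $u$. Hence $\operatorname{tr}(\Sigma^{-1}H)\le Q+\|u\|^2$, and
$$\sum_{e\in V}x_e+y^{\mathsf T}\Sigma_J^{-1}y\le\frac{n+\|u\|^2}{\delta}.\tag{2}$$

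Let $K=\{e\notin J:\lambda^{-8}<x_e\le\lambda\}$ and $s=|J|+|K|$. By (2), the expected number of elements with $x_e>\lambda$ is $O(n/(\delta\lambda))=o(n)$. All other exposed elements lie in $J\cup K$, so it suffices to bound $\mathbf Es$.

The number $A_e^{\mathsf T}\Sigma_J^{-1}A_e$ is determined by $(z,y,J,c_J)$, where $c_J$ lists the classes on $J$. Squares of distinct scales differ by a factor of at least $\lambda^{10}$. So at most one choice of $c_e$ puts $x_e$ in $(\lambda^{-8},\lambda]$. Therefore
$$(z,y,J,K,c_J)\ \text{ determines }\ c_K.\tag{3}$$

*Step 2: two densities.* For a string $z$ and a matrix $A$, let $R_{z,A}=\{y:A(z,y)=A\}$. For fixed $z$, these sets form a finite partition of $\mathbf R^Q$.

Let $p(z,y\mid c)$ be the density of the transcript given the classes. On $R_{z,A}$, it is at most the density of $Aw$ for the fixed matrix $A$. Take any $Q$ columns of $A\operatorname{diag}(\tau)$ with determinant $D\ne0$, and condition on everything except the corresponding variables $U_e$. This bounds the density by $1/|D|$. By the Cauchy–Binet formula, some choice has $D^2\ge2^{-n}\det\Sigma$. Thus
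$$p(z,y\mid c)\le2^{n/2}(\det\Sigma)^{-1/2}.\tag{4}$$

Next, for any fixed pair $(J,c_J)$, let $g_{J,c_J}(z,y)$ be the density of $N(0,\Sigma_J/\delta)$ at $y$, where $\Sigma_J$ is formed from $A(z,y)$. Set it to zero if $\Sigma_J$ is singular. We claim that
$$\int g_{J,c_J}(z,y)\,\mathrm dy\le1\qquad\text{for every }z.\tag{5}$$

To see this, let $w^*$ have independent $N(0,\tau_e^2/\delta)$ coordinates on $J$ and zeros elsewhere. Run the algorithm, reading independence answers from $z$ and computing value answers from $w^*$. If $Aw^*\in R_{z,A}$, induction on the queries shows that this run has query matrix $A$. So the events $\{Aw^*\in R_{z,A}\}$ are disjoint for different $A$. When $\Sigma_J$ is invertible, such an event has probability $\int_{R_{z,A}}g_{J,c_J}(z,y)\,\mathrm dy$. Summing over $A$ proves (5).

Write $p$ and $g$ for these densities at the actual outcome, with $J=J(c,z,y)$. By (2) and $\det\Sigma_J\le\det\Sigma$,
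$$g\ge\left(\frac{\delta}{2\pi}\right)^{n/2}(\det\Sigma)^{-1/2}\exp\left(-\frac{n+\|u\|^2}2\right).$$
The determinant cancels against that in (4), so
$$\log(p/g)\le O\big(n\log(1/\delta)+\|u\|^2\big).\tag{6}$$

*Step 3: counting.* Fix $(z,y)$. By (3), at most $L^{n-s}$ class vectors produce a given triple $(J,K,c_J)$. There are at most $3^nL^m$ triples, and each class vector has probability $L^{-n}$. Using (5),
$$\mathbf E\left[L^s\,\frac gp\right]\le\sum_z\sum_{J,K,c_J}\int g_{J,c_J}(z,y)\,\mathrm dy\le2^I3^nL^m.$$
Jensen's inequality and (6) now give
$$(\mathbf Es)\log L\le I+m\log L+O(n\log(1/\delta)).$$
Since $m\le Q+o(n)$ and $\log(1/\delta)=o(\log L)$, the lemma follows. ■

**Proof of Theorem 2** Let $N_j$ be the number of marked elements of class $j$. It is binomial with mean $r_j/\lambda$. Given that a particular element is counted in $N_j$, Markov's inequality shows that at least $r_j$ others are counted with probability at most $1/\lambda$. Hence
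$$\mathbf E\min\{N_j,r_j\}\ge(1-1/\lambda)\,r_j/\lambda.$$
On valid instances, $\mathrm{OPT}\ge\sum_j\lambda^2\min\{N_j,r_j\}/r_j$. This sum never exceeds $\lambda^2L$, so for large $n$,
$$\mathbf E[\mathrm{OPT}\cdot\mathbf 1_{\rm valid}]\ge(\lambda-2)L.$$

On valid instances, the output is worth at most $3L+\lambda^2\sum_{e\in T}\tau_eM_e$. The product $\tau_e\Pr(M_e=1\mid c_e)$ equals $L/(\lambda n)$ in every class. So an algorithm of ratio $\rho$ satisfies
$$\rho(\lambda-2)L\le3L+\frac{\lambda L}n\sum_e\Pr\nolimits_e^{\,1}(e\in T),$$
where the probabilities now include the seed. By Lemmas 2 and 3 and $|T|\le r=o(n)$, the sum is at most $Q+I/\log L+o(n)$. Divide by $(\lambda-2)L$ and use $\log L=(1-o(1))\log\log n$. ■

The proof is unchanged if independence queries are replaced by arbitrary yes/no questions about the matroid.

### 3.3 Bounds for a single oracle

Two elementary bounds complete the picture. The first is folklore, and the second adapts the hidden-element argument of Refs. [8, 9].

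**Lemma 4** Let $1\le r\le n$, $n'=n-r+1$, and $Q\ge1$. Even for monotone functions, every $(I,Q)$-algorithm has ratio at most
$$\min\left\{\frac{I+1}{n'},\ 2\sqrt{\frac Q{n'k}}+\frac1{n'}\right\}.$$

**Proof** Let $r-1$ elements be coloops that do not affect $f$, and let $V'$ consist of the others. Write $\nu(\boldsymbol S)=|\operatorname{supp}(\boldsymbol S)\cap V'|$.

For the first bound, take $f=\nu$ and make every element of $V'$ a loop except a uniformly random one. Each independence query, and the output, tests at most one candidate.

For the second bound, assume $\beta=\sqrt{Q/(n'k)}\le1$. Make the elements of $V'$ parallel, choose $(e,i)\in V'\times[k]$ uniformly, and put
$$f(\boldsymbol S)=\min\{1,\ \beta\nu(\boldsymbol S)+\mathbf 1[\boldsymbol S(e)=i]\}.$$
This function is monotone and orthant submodular, and $\mathrm{OPT}=1$. Consider the run with answers $\min\{1,\beta\nu(\boldsymbol S)\}$. Only a query with $\nu(\boldsymbol S)<1/\beta$ can have a different true answer. These queries and the output contain at most $Q/\beta+1$ pairs of $V'\times[k]$. Unless $(e,i)$ is among them, the output is worth at most $\beta$. ■

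**Remark** In rank one, Assumption 1 of Ref. [2] holds for every $\alpha\in(0,1)$, since the only proper part of an optimal solution is empty. Lemma 4 limits the ratio with $O(kr)$ value queries to $O(n^{-1/2})$ in this case. So the streaming guarantees $\alpha/2$ and $\alpha/3$ stated there cannot hold in general for any algorithm with that query budget.

## 4 Matching Algorithms for MkSfM

We run a threshold greedy algorithm [15] on a small sample and use its solution to filter other elements, as in the sample-and-prune method [16]. Value queries are saved by testing elements in groups, an idea used in Ref. [9] for a size constraint. Under a matroid, the members of a group must have the same scale, and independence queries can identify that scale.

### 4.1 Greedy algorithm on a sample

Fix an order of $V$, and put $h=\lceil\log2r\rceil$.

---

**Algorithm 1** Greedy$(X)$

**Require:** A set $X\subseteq V$

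**Ensure:** A feasible solution $\boldsymbol S$

1. Discard the loops of $X$. Let $d$ be the largest value of a labeled singleton in $X$, or 0 if none remains.
2. Put $\theta_l=d/2^l$ for $0\le l\le h$, and $\boldsymbol S=\boldsymbol S^0=\varnothing$.
3. For $l=1,\dots,h$, scan $X$ in order. Add $e$ with its best label if $e$ is not spanned by $\operatorname{supp}(\boldsymbol S)$ and $\Delta_{\boldsymbol S}(e)>\theta_l$. Let $\boldsymbol S^l$ be the solution after this pass.
4. Return $\boldsymbol S$.

---

Algorithm 1 uses $O(h|X|)$ independence queries and $O(hk|X|)$ value queries.

The *level* of a non-loop $e\in V$ is the largest $l$ such that $\operatorname{supp}(\boldsymbol S^l)$ does not span $e$. For this $l$, put $\theta(e)=\theta_l$, and call $e$ *exceptional* if $\Delta_{\boldsymbol S^l}(e)>\theta(e)$. No element of $X$ is exceptional. For level 0 this follows from the choice of $d$, and otherwise from the rejection of $e$ in pass $l$.

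**Lemma 5** If $X$ is a uniformly random set of size $\lceil n/\lambda^2\rceil$, the expected number of exceptional elements is at most $(r+1)\lambda^2$.

**Proof** We use the sampling argument of Ref. [17]. Choose $e\notin X$ uniformly and consider Greedy$(X\cup\{e\})$. If $e$ is neither selected nor the first element attaining $d$, deleting it changes no threshold and no $\boldsymbol S^l$. In that case $e$ is not exceptional for $X$. Given $X\cup\{e\}$, the element $e$ is uniform in this set. So it is exceptional with probability at most $(r+1)/(|X|+1)$. ■

Let $\boldsymbol O$ be feasible, and let $\boldsymbol O'$ be its part outside $\operatorname{supp}(\boldsymbol S)$. Add the elements of $\boldsymbol O'$ to $\boldsymbol S$ one at a time with their labels, and let $\mu_e$ be the gain of $e$.

**Lemma 6** We have
$$f(\boldsymbol O)\le3f(\boldsymbol S)+\sum_{e\in\operatorname{supp}(\boldsymbol O')}\mu_e\qquad\text{and}\qquad\sum_{e\in\operatorname{supp}(\boldsymbol O)}\theta(e)\le3f(\boldsymbol S).$$
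In particular, $f(\boldsymbol O)\le6f(\boldsymbol S)$ if $\operatorname{supp}(\boldsymbol O)\subseteq X$.

**Proof** Insert the greedy pairs into $\boldsymbol O$ in order of selection, first erasing the element's old label if it has one. By (1), the erasure and the insertion each lose at most the greedy gain of that pair. So $f(\boldsymbol O)\le f(\boldsymbol S+\boldsymbol O')+2f(\boldsymbol S)$, which is the first inequality.

For $l<h$, the elements of $\boldsymbol O$ of level at most $l$ are spanned by $\operatorname{supp}(\boldsymbol S^{l+1})$, so their number is at most its size. Hence the elements of level below $h$ can be matched to distinct greedy elements, with an element of level $l$ matched to one selected by pass $l+1$. Such a greedy element has gain above $\theta_l/2$. These levels therefore contribute at most $2f(\boldsymbol S)$. Level $h$ contributes at most $r\theta_h\le d/2\le f(\boldsymbol S)$.

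Finally, if $\operatorname{supp}(\boldsymbol O)\subseteq X$, no element of $\boldsymbol O'$ is exceptional, so $\mu_e\le\theta(e)$. ■

### 4.2 Randomized algorithm with three filters

---

**Algorithm 2** Sample and filter

**Require:** A parameter $\varepsilon$ and one of Filters A, B, C

**Ensure:** A feasible solution

1. Draw a uniform set $X$ of size $\lceil n/\lambda^2\rceil$, and put $\boldsymbol S=$ Greedy$(X)$.
2. Draw a uniform subset of $V$ of size $\lceil\varepsilon n\rceil$, and remove $\operatorname{supp}(\boldsymbol S)$ to obtain $W$.
3. Apply the filter to $W$. Let $P$ be the set of elements that it keeps.
4. Return the better of $\boldsymbol S$ and $\boldsymbol S'=$ Greedy$(P)$. If a budget in Theorem 3 is about to be exceeded, stop and return $\boldsymbol S$.

---

Put $t=\lceil1/\varepsilon\rceil$. The routine Check$(e,x)$ rejects $e$ if $x\le\theta_h$. Otherwise it takes the least $l$ with $\theta_l<x$ and keeps $e$ if $\operatorname{supp}(\boldsymbol S^l)\cup\{e\}$ is independent. With at most one query, it thus keeps $e$ exactly when $e$ is not a loop and $x>\theta(e)$.

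**Filter A.** Run Check$(e,\Delta_{\boldsymbol S}(e))$ for every $e\in W$.

**Filter B.** Discard loops and find the level of each remaining element by binary search. If a level $l$ has at most $n/\lambda^3$ elements of $W$, keep them all. Otherwise, order them randomly and cut them into groups of size $t$, with one possibly smaller group. Keep a group if, for some $i\in[k]$, adding all its elements to $\boldsymbol S$ with label $i$ gains more than $t\theta_l$.

**Filter C** (for monotone $f$). Put $t'=\min\{k,t\}$. Give each $e\in W$ an independent random order of the labels and an estimate $\sigma_e=\theta_h$. In round $i=1,\dots,k$, do the following.

1. For each estimate $\sigma$, cut the active elements with that estimate into groups of size $t'$, with one possibly smaller group.
2. Call a subset $G$ of such a group *positive* if adding its elements to $\boldsymbol S$ with their $i$-th labels gains more than $\sigma|G|$. Test each group, and recursively test both halves of every positive set.
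3. For a positive singleton $e$, store its gain as $x_e$. If $x_e>\theta_0$, deactivate $e$. Otherwise raise $\sigma_e$ to the least threshold that is at least $x_e$.

After the last round, run Check$(e,x_e)$ for each element with a stored gain.

**Theorem 3** Let $r\le n^{1-\gamma}$ and $\lambda^{-1/2}\le\varepsilon\le1$. For large $n$, Algorithm 2 has ratio at least $\varepsilon/31$ with the following budgets.

| Filter | Objective | Independence queries | Value queries |
|---|---|---|---|
| A | $k\ge2$ or monotone | $O(\varepsilon n)$ | $O(\varepsilon nk)$ |
| B | $k\ge2$ or monotone | $O(\varepsilon n\log\log n)$ | $O(\varepsilon^2nk)$ |
| C | monotone | $O(\varepsilon n)$ | $O(\varepsilon^2nk+\varepsilon n\log^32k)$ |

**Proof** By Lemma 5, with probability $1-o(1)$ there are at most $n/\lambda^5$ exceptional elements. Condition on such an $X$. Let $\boldsymbol O$ be optimal, and call $e\in\operatorname{supp}(\boldsymbol O')$ *heavy* if $\mu_e>2t\theta(e)$. A heavy element satisfies $f_{\boldsymbol S}(e,\boldsymbol O(e))>2t\theta(e)$.

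For each filter we show two things. First, $|P|=O(n/\lambda^2)$. Both calls to Greedy then use $O(n/\lambda)$ independence queries and $O(nk/\lambda)$ value queries, which fits all three budgets. Second, given $W$, each heavy element of $W$ is kept, with no early stop, with probability at least $1/2$.

*Filter A.* It keeps every heavy element of $W$ and only exceptional elements. Its query bounds are immediate.

*Filter B.* Binary search takes $O(\log(h+2))$ independence queries per element. The tests take at most $k(|W|/t+h+1)$ value queries. By (1), a kept group contains an exceptional element. Thus
$$|P|\le(h+1)n/\lambda^3+tn/\lambda^5=O(n/\lambda^2).$$
A heavy element $e$ in a tested level shares its group with another exceptional element with probability $O(t/\lambda^2)=o(1)$. If it does not, then by (1) the test with label $\boldsymbol O(e)$ gains more than $2t\theta(e)-(t-1)\theta(e)\ge t\theta(e)$. So $e$ is kept.

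*Filter C.* Only exceptional elements pass Check. By monotonicity, a label of gain above $t'\sigma_e$ makes every tested set containing $e$ positive. Hence, after each round, an active element satisfies $\sigma_e\ge\Gamma_e/t'$, where $\Gamma_e$ is the largest gain over $\boldsymbol S$ among its labels processed so far.

Let $e\in W$ be heavy. If it is deactivated, then $x_e>\theta_0\ge\theta(e)$. Otherwise its final estimate exceeds $2\theta(e)$, so the estimate was raised and $x_e>\sigma_e/2>\theta(e)$. In both cases $e$ is kept.

The initial tests of all rounds take $k(|W|/t'+h+1)=O(\varepsilon n+\varepsilon^2nk)$ queries. By orthant submodularity, every positive set with at least two elements has a positive half. The other tests can therefore be charged to positive singletons, at $O(\log2k)$ each.

Call a round a *record* for $e$ if its label is the best so far, with ties broken by label index. Each raise at least doubles $\sigma_e$ and leaves it below $2\Gamma_e$. Since $\sigma_e\ge\Gamma_e/t'$ after every round, $e$ is a positive singleton $O(\log2k)$ times per record. In a random order, the record indicators are independent, with probabilities $1,1/2,\dots,1/k$. By Chebyshev's inequality, there are $O(\varepsilon n\log2k)$ records in total with probability $1-o(1)$. In that event the budget is respected.

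*The ratio.* Each heavy element reaches the second call to Greedy with probability at least $\varepsilon/2$. By orthant submodularity, the part of $\boldsymbol O$ on these elements is worth at least the sum of their $\mu_e$. By Lemma 6, the sum of $\mu_e$ over all heavy elements is at least
$$\mathrm{OPT}-(3+6t)f(\boldsymbol S)\ge\mathrm{OPT}-18f(\boldsymbol S)/\varepsilon.$$
Count $f(\boldsymbol S')$ as zero after an early stop. Applying Lemma 6 to Greedy$(P)$ gives
$$\mathbf Ef(\boldsymbol S')\ge\frac{\varepsilon}{12}\mathrm{OPT}-\frac32f(\boldsymbol S).$$
So the better solution has expected value at least $\varepsilon\,\mathrm{OPT}/30$. Removing the conditioning on $X$ loses a factor $1-o(1)$. ■

**Corollary 1** Let $n^\gamma\le r\le n^{1-\gamma}$, let $\rho(I,Q)$ be the best ratio of an $(I,Q)$-algorithm, and put
$$F=\min\left\{1,\ \frac In,\ \sqrt{\frac Q{nk}},\ \frac Qn+\frac I{n\log\log n}\right\}.$$
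Then $\Omega(F/\kappa)-o(1)\le\rho(I,Q)\le2F+o(1)$. Here $\kappa=\log^32k$ for monotone functions, and $\kappa=k$ for non-monotone functions with $k\ge2$.

**Proof** The upper bound follows from Theorem 2 and Lemma 4. If $Q\le I/\log\log n$, Filter B fits the budgets with $\varepsilon=\Omega(F)$. Otherwise, Filter C or Filter A fits them with $\varepsilon=\Omega(F/\kappa)$. Values of $\varepsilon$ below $\lambda^{-1/2}$ are absorbed in the $o(1)$ term. ■

**Corollary 2** There are absolute constants $c_0,C_0>0$ with the following property. Fix $k$ and $0<\varepsilon\le c_0/k$, and let $n^\gamma\le r\le n^{1-\gamma}$. The least number of independence queries that allows ratio $\varepsilon$ is
$$\Theta(\varepsilon n\log\log n)\ \text{ if }Q=\lfloor\varepsilon n/2\rfloor,\qquad\Theta(\varepsilon n)\ \text{ if }Q\ge C_0\varepsilon nk.$$

**Proof** The lower bounds follow from Theorem 2 and Lemma 4. For the upper bounds, run Filters B and A, respectively, with parameter $31\varepsilon$. Filter B uses $O(\varepsilon^2nk)$ value queries, which is at most $\lfloor\varepsilon n/2\rfloor$ when $c_0$ is small. ■

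**Remark** The coefficient of $Q/n$ in Theorem 2 is exact for the additive functions used there. For $Q\le\min\{n,I\}$, query the weights of $Q$ random elements and run the matroid greedy algorithm on them. Each element of an optimal solution is sampled with probability $Q/n$, so the ratio is at least $Q/n$.

## 5 Conclusion

For ranks between $n^\gamma$ and $n^{1-\gamma}$, any algorithm of ratio $\rho$ must satisfy $Q+I/\log\log n\ge(\rho-o(1))n$. For fixed $k$, our algorithms match the lower bounds up to constant factors and an additive $o(1)$. In the cost model of Ref. [2], the optimal cost of a fixed ratio $\varepsilon\le1/31$ is therefore
$$\Theta_k\big(\varepsilon na+\varepsilon^2nb+\varepsilon n\min\{b,\ a\log\log n\}\big).$$
Two questions remain open. One is the exact dependence on $k$ when only $O(n)$ independence queries are allowed. The other is whether additional independence queries also save value queries at larger ratios, such as $1/3$.
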